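# Fast and Robust Convergence Rates for Q-Learning: Out of Reach of Averaging, Attained with a Target Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobeissi and Berthier (2026) proved that averaged TD(0) with linear function approximation has a mean-square error (MSE) that is *fast*, of order $1/k$, and *robust*, independent of the smallest eigenvalue of the feature covariance. They asked whether this extends to Q-learning. We answer the question for i.i.d. samples.

(i) For plain Q-learning it does not. Already for optimal stopping with two features, the best robust rate is of order $k^{-1/2}$ over all data-independent learning steps in $[0,1]$, minibatch sizes and averaging weights. Extrapolation with bounded weights and Double Q-learning do not help.

(ii) It does after a one-line change, which is to use the Polyak average as a target network. This gives a robust $1/k$ rate under a standard contraction assumption, and on general Markov decision processes up to the usual concentrability and approximation terms.

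(iii) Under the contraction assumption, a recentered variant attains the minimax rate up to an absolute constant. This follows from a general theorem on nonlinear stochastic approximation.

## 1 INTRODUCTION

Q-learning (Watkins and Dayan, 1992) is the counterpart of TD(0) for control. With linear function approximation (LFA), it differs from TD(0) by a maximum inside the temporal difference. That maximum takes it out of the class of linear stochastic approximation methods.

Finite-time bounds in stochastic approximation (SA) are usually of two kinds. Fast bounds decay as $1/k$, but they involve $\omega$, the smallest eigenvalue of the feature covariance. Robust bounds are free of $\omega$, but they decay as $k^{-1/2}$. Bach and Moulines (2013) obtained both properties at once for least squares, using a constant step and averaging. Kobeissi and Berthier (2026) did so for TD(0), and closed their paper by asking about algorithms beyond policy evaluation.

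Both proofs rely on linearity. With a constant step, the iterates keep fluctuating, and averaging cancels the fluctuations because they are centered. A maximum turns the fluctuations into a bias. Smaller steps reduce this bias, but they also stall the directions of small curvature.

We show that no step schedule resolves this conflict, and that a *target network* does. Target networks are mostly justified in theory as a remedy for divergence. Here they improve the exponent of the rate on problems where plain Q-learning already converges. To our knowledge, this is the first such separation.

**Contributions.**

- Theorem 3.1 shows that the robust rate of plain Q-learning is exactly $k^{-1/2}$.
- Theorem 3.2, our main result, gives a fast and robust rate for Q-learning with a Polyak-averaged target. The algorithm has a single loop and stores two vectors. Nothing is assumed about whether the features can represent Bellman backups.
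- Theorem 3.3 removes the contraction assumption. The same recursion, with clipped targets, has a guarantee of the fitted Q-iteration type that is free of $\omega$.
- Theorem 3.4 and Proposition 3.5 give the minimax rate under contraction. For policy evaluation, this rate improves the initial-error term of Kobeissi and Berthier by a factor $1-\gamma$.
- Theorem 4.1 gives a fast and robust rate for a general class of nonsmooth nonlinear SA problems.

| Paper | Problem | Method | MSE |
|---|---|---|---|
| Kobeissi and Berthier (2026) | evaluation | averaged TD(0) | $O(k^{-1})$ |
| Bhandari et al. (2018) | stopping | plain | $\tilde O(k^{-1/2})$ or $\tilde O(\omega^{-2}k^{-1})$ |
| Chen et al. (2022) | contractive control | plain | $\tilde O(\mathrm{poly}(\omega^{-1})k^{-1})$ |
| Chen et al. (2023) | general control | periodic target | $\tilde O(\mathrm{poly}(\omega^{-1})k^{-1})$ |
| **Theorem 3.1** | stopping | plain | $\Theta(k^{-1/2})$ |
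| **Theorem 3.2** | any contractive problem | Polyak target | $O(k^{-1})$ |
| **Theorem 3.3** | general control | Polyak target | $O(k^{-1})$ |
| **Theorem 3.4** | any contractive problem | recentered | $O(k^{-1})$, minimax |

*Table 1: Dependence on $k$ and $\omega$. Approximation errors are omitted for general control. Some of the earlier results also cover Markov sampling or use other norms.*

**Plan of the paper.** Section 2 discusses earlier work. Section 3 states the results on Q-learning, and Section 4 the result on nonlinear SA. Section 5 proves the main theorem, and Section 6 concludes. The other proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\|\cdot\|_m$ for the norm of $L^2(m)$. Symmetric matrices are compared in the positive semi-definite order. The first $t$ samples generate the $\sigma$-field $\mathcal F_t$.

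## 2 RELATED WORKS

### 2.1 Q-learning with LFA

Tsitsiklis and Van Roy (1999) proved convergence for optimal stopping, and Bhandari et al. (2018) gave rates. For general control, convergence requires a condition linking the features to the behavior policy (Melo et al., 2008; Chen et al., 2022; Rubtsov et al., 2026).

The maximization bias goes back to Thrun and Schwartz (1993) and motivated Double Q-learning (van Hasselt, 2010). Li et al. (2024) showed that it costs a factor $(1-\gamma)^{-1}$ in the tabular case. Zhang et al. (2024) showed that nonsmooth SA with constant step $\alpha$ can have a bias of order $\sqrt\alpha$, which Richardson–Romberg extrapolation reduces on a fixed instance. Theorem 3.1 shows that extrapolation with bounded weights cannot improve the order of the rate uniformly over instances.

### 2.2 Target networks

Periodic targets were popularized by Mnih et al. (2015), and averaged targets by Lillicrap et al. (2016). Analyses with LFA include Lee and He (2019), Zhang et al. (2021) and Chen et al. (2023). Their guarantees are asymptotic or depend on the conditioning.

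If every Bellman backup is representable with a bounded parameter, one can freeze the target and apply the theorem of Bach and Moulines to each regression. This argument does not cover a target that moves at every step. It also does not cover the setting of Theorem 3.2, where a backup may have a parameter of norm $\omega^{-1/2}$.

The closest idea is the online Newton method of Bach and Moulines (2013) for logistic regression, which expands the loss around an averaged iterate. Their guarantee concerns a two-stage version and needs a kurtosis assumption.

### 2.3 Recentering

The method of Section 4 is a version of streaming SVRG (Johnson and Zhang, 2013; Frostig et al., 2015), with doubling epochs as in Allen-Zhu and Yuan (2016). Wainwright (2019b) used recentering for tabular Q-learning. We restart every epoch from the initial point, and our analysis needs neither strong convexity nor a moment condition on the whitened features.

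## 3 CONTEXT AND MAIN RESULTS

### 3.1 Mathematical setting

A sample $\xi$ consists of a point $X$ with law $m$, a reward $R$ and a successor. We approximate the Q-function by $q(x,\theta)=\varphi(x)^\top\theta$, with $\theta\in\mathbb R^d$. For a discount factor $\gamma\in[0,1)$, the bootstrapped value $y(\theta,\xi)$ is as follows.

- *Policy evaluation:* $y=R+\gamma q(X',\theta)$.
- *Optimal stopping*, with stopping payoff $\psi$: $y=R+\gamma\max\{\psi(X'),q(X',\theta)\}$.
- *Control*, where $X$ is a state-action pair, $S'$ is the next state and there are finitely many actions: $y=R+\gamma\max_a q((S',a),\theta)$.

We use the following assumptions.

**Q1.** The samples $(\xi_k)_{k\ge1}$ are i.i.d.

**Q2.** We have $|\varphi|\le1$, and $\Sigma=\mathbb E[\varphi(X)\varphi(X)^\top]$ has smallest eigenvalue $\omega>0$.

**Q3.** The variable $y(0,\xi)$ is square integrable, and for some $\kappa\in[0,1)$,
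$$\mathbb E|y(\theta,\xi)-y(\theta',\xi)|^2\le\kappa^2\|\theta-\theta'\|_\Sigma^2\quad\text{for all }\theta,\theta'.$$

When $m$ is invariant, Q3 holds with $\kappa=\gamma$ for policy evaluation and optimal stopping, whatever the features. For control, it holds if $\gamma^2\,\mathbb E\max_a q((S',a),\theta)^2\le\kappa^2\|\theta\|_\Sigma^2$ for all $\theta$. This is the condition of Chen et al. (2022) in scale-free form. It is restrictive, and Subsection 3.4 does without it.

Under Q1–Q3, the map $\theta\mapsto\Sigma^{-1}\mathbb E[\varphi(X)y(\theta,\xi)]$ is a $\kappa$-contraction for $\|\cdot\|_\Sigma$. Let $\theta^*$ be its fixed point, and set
$$\delta^*=q(X,\theta^*)-y(\theta^*,\xi),\qquad \sigma^2=\operatorname{ess\,sup}\mathbb E[(\delta^*)^2\mid X].$$
We assume $\sigma<\infty$. For policy evaluation, $\sigma^2$ is the constant $\sigma_0^2$ of Kobeissi and Berthier. We have
$$\mathbb E[\delta^*\varphi(X)]=0,\qquad \mathbb E[(\delta^*)^2\varphi(X)\varphi(X)^\top]\le\sigma^2\Sigma.\tag{1}$$

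The MSE of an estimator $\hat\theta$ is $\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2$. As in their paper, a robust bound may involve $|\theta_0-\theta^*|$, $\sigma$, $d$ and $\kappa$, but not $\omega$.

Writing $\varphi_k=\varphi(X_k)$, plain Q-learning is
$$\theta_k=\theta_{k-1}-\alpha_k\big(\varphi_k^\top\theta_{k-1}-y(\theta_{k-1},\xi_k)\big)\varphi_k.\tag{2}$$

### 3.2 Plain Q-learning has no fast and robust rate

A *run* iterates (2) from $\theta_0=0$ with steps in $[0,1]$. Each update may be averaged over a minibatch of fresh samples, and the run uses at most $k$ samples in total.

A run may also use Double Q-learning. It then keeps two parameters, and a coin decides which one is updated. That parameter selects the greedy action, and the other one evaluates it.

A *plain method of weight $W$* performs finitely many runs, on shared or separate samples. It returns a linear combination of their iterates whose coefficients have absolute sum at most $W$. The steps, batch sizes and coefficients are independent of the samples. They may be random and may depend on $k$, $\gamma$ and the features. Last iterates and weighted averages have $W=1$, and Richardson–Romberg extrapolation of fixed order has $W=O(1)$.

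**Theorem 3.1.** *Let $\gamma\in(0,1)$, $k\ge1$ and $W\ge1$. There are three optimal stopping problems, with the same chain and features, that satisfy Q1–Q3 with $d=2$, $\kappa=\gamma$, $\sigma=1$ and $|\theta^*|\le1$, and have the following property. Every plain method of weight $W$ satisfies, on at least one of them,*
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ \ge\ \frac{\gamma^2}{10^4\,W^{3/2}\sqrt k}.$$
*Conversely, under Q1–Q3, the uniform average of $\theta_0,\dots,\theta_{k-1}$ from (2), with constant step $1/(4\sqrt k)$, has MSE at most*
$$\frac{4|\theta_0-\theta^*|^2+\sigma^2}{(1-\kappa)\sqrt k}.$$

The upper bound is the standard one. In the three problems, $q(\cdot,\theta^*)$ is the exact optimal Q-function, so the obstruction is not an approximation error. For fixed $W$, their eigenvalue $\omega$ is of order $k^{-1/2}$.

### 3.3 Convergence rate with a Polyak target

We now feed the average back into the bootstrapped value. Starting from $\bar\theta_0=\theta_0$, *Polyak-target Q-learning* is
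$$\begin{aligned}\theta_k&=\theta_{k-1}-\alpha_k\big(\varphi_k^\top\theta_{k-1}-y(\bar\theta_{k-1},\xi_k)\big)\varphi_k,\\ \bar\theta_k&=(1-\tau_k)\bar\theta_{k-1}+\tau_k\theta_{k-1}.\end{aligned}\tag{3}$$
Its output is the target $\bar\theta_k$ itself.

**Theorem 3.2.** *Assume Q1–Q3 and let $0<\alpha\le\frac12$.*

*(i) Take $\alpha_k=\alpha$ and $\tau_k=1/h_k$, where $h_k=\kappa+(1-\kappa)k$. For every $k\ge1$,*
$$\mathbb E\|\bar\theta_k-\theta^*\|_\Sigma^2\le\frac{3|\theta_0-\theta^*|^2}{\alpha(1-\kappa)k}+\frac{12\,d\sigma^2(1+\log k)}{(1-\kappa)^3k}.$$

*(ii) Given a number of iterations $K$, take $\tau_k=1/\tilde h_k$ and $\alpha_k=\alpha\tilde h_k/\tilde h_K$, where $\tilde h_k=1+(1-\kappa)k/2$. Then*
$$\mathbb E\|\bar\theta_K-\theta^*\|_\Sigma^2\le\frac{6|\theta_0-\theta^*|^2}{\alpha(1-\kappa)K}+\frac{72\,d\sigma^2}{(1-\kappa)^3K}.$$

For $\kappa=0$, the target in (i) is the usual Polyak–Juditsky average. In general, $\tau_k$ is the rescaled linear step known from tabular Q-learning (Wainwright, 2019a). Part (ii) shows that a linear warm-up of the learning step removes the logarithm.

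On the class of problems in Theorem 3.1, an MSE of $\varepsilon$ therefore requires $\Theta(\varepsilon^{-2})$ samples with a plain method, and $O(\varepsilon^{-1})$ samples with a target.

### 3.4 Removing the contraction assumption

Consider a control problem with $R\in[0,1]$, and let $V=(1-\gamma)^{-1}$. As in Chen et al. (2023), we clip the bootstrapped values. With $[\cdot]_0^V$ denoting projection onto $[0,V]$, set
$$y(\theta,\xi)=R+\gamma\max_a[q((S',a),\theta)]_0^V,\qquad \mathcal Tf(x)=\mathbb E\big[R+\gamma\max_a[f(S',a)]_0^V\,\big|\,X=x\big].$$
The optimal Q-function satisfies $Q^*=\mathcal TQ^*$. We replace Q3 by a concentrability assumption, which does not involve the features.

**Q4.** Starting from $X\sim m$ and following any sequence of policies, the law of the state-action pair at any time is at most $Cm$.

Define the inherent Bellman error at radius $B$ by
$$\mathcal E_B=\sup_\theta\min_{|w|\le B}\|\mathcal Tq(\cdot,\theta)-q(\cdot,w)\|_m .$$

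**Theorem 3.3.** *Assume Q1, Q2 and Q4. Run (3) with the clipped $y$, $\theta_0=0$, $\alpha_k=\frac12$ and $\tau_k=1/(\gamma+(1-\gamma)k)$. For all $k\ge1$ and $B\ge0$,*
$$\Big(\mathbb E\|q(\cdot,\bar\theta_k)-Q^*\|_m^2\Big)^{1/2}\le\frac{\sqrt C}{1-\gamma}\left(3\sqrt{\frac{D}{(1-\gamma)k}}+4\mathcal E_B\right),$$
*where $D=3dV^2+64\,dB^2\min(d,1+\log k)$. If $\pi$ is greedy for $q(\cdot,\bar\theta_k)$, then $(\mathbb E\|Q^*-Q^\pi\|_m^2)^{1/2}$ is at most $2\gamma/(1-\gamma)$ times the same bound.*

The algorithm knows neither $B$ nor $C$. For linear MDPs (Jin et al., 2020), we have $\mathcal E_B=0$ with $B$ of order $\sqrt d\,V$, so the MSE is $O(1/k)$ with no dependence on $\omega$. We do not claim that the polynomial factors in this theorem are optimal.

### 3.5 The minimax rate

*Recentered Q-learning* is the method of Section 4 applied to
$$g(\theta,\xi)=(q(X,\theta)-y(\theta,\xi))\,\varphi(X).$$
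It needs no knowledge of $\kappa$, $\sigma$ or the number of samples.

**Theorem 3.4.** *Assume Q1–Q3 and let $0<\alpha\le1/160$. After any number $k\ge1$ of samples, the output of recentered Q-learning satisfies*
$$\mathbb E\|\hat\theta_k-\theta^*\|_\Sigma^2\le\frac{27|\theta_0-\theta^*|^2}{\alpha(1-\kappa)k}+\frac{216\,d\sigma^2}{(1-\kappa)^2k}.$$

Theorem 3.1 of Kobeissi and Berthier has the same form for policy evaluation, with better numerical constants. However, it requires $\alpha=O(1-\gamma)$, so its first term is of order $(1-\gamma)^{-2}$. Both terms of our bound are optimal, even among estimators with unlimited memory and computation.

**Proposition 3.5.** *Let $B,\sigma>0$ and $k\ge\max\{(1-\gamma)^{-1},\ d^2\sigma^2B^{-2}(1-\gamma)^{-2}\}$. For every estimator, there is a policy evaluation problem satisfying Q1–Q3 with $\kappa=\gamma$, dimension at most $d$, $|\theta^*|\le B$ and variance constant at most $\sigma^2$, on which*
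$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ge\frac1{25}\left(\frac{B^2}{(1-\gamma)k}+\frac{d\sigma^2}{(1-\gamma)^2k}\right).$$

## 4 RESULTS ON NONLINEAR SA

Let $\Theta\subset\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. We observe a random field $g(\theta,\xi)$ through i.i.d. samples, and write $G(\theta)=\mathbb E g(\theta,\xi)$. Let $\theta^*\in\Theta$ satisfy $G(\theta^*)^\top(\theta-\theta^*)\ge0$ on $\Theta$. Let $\Gamma$ be the covariance matrix of $g(\theta^*,\xi)$, assumed finite, and define
$$\mathcal D(\theta)=(G(\theta)-G(\theta^*))^\top(\theta-\theta^*).$$
We assume that there are $L>0$ and a symmetric matrix $0\le S\le LI_d$ such that, for all $\theta\in\Theta$:

**SA1.** $\mathbb E|g(\theta,\xi)-g(\theta^*,\xi)|^2\le L\,\mathcal D(\theta)$.

**SA2.** $\mathcal D(\theta)\ge(\theta-\theta^*)^\top S(\theta-\theta^*)$.

The *recentered method* starts with the anchor $\eta_0=\theta_0\in\Theta$. Epoch $j\ge1$ sets $n=2^j$ and proceeds as follows.

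1. Compute the mean $\hat G$ of $g(\eta_{j-1},\xi)$ over $n$ fresh samples.
2. Restart from $u_0=\theta_0$. With $n$ further samples, iterate
$$u_t=\Pi\Big(u_{t-1}-\alpha\big(g(u_{t-1},\xi_t)-g(\eta_{j-1},\xi_t)+\hat G\big)\Big).$$
3. Set $\eta_j=u_J$, where $J$ is independent and uniform on $\{0,\dots,n-1\}$.

The output $\hat\theta_k$ is the last anchor completed within $k$ samples. The method stores a constant number of vectors.

**Theorem 4.1.** *Assume SA1–SA2 and let $0<\alpha\le1/(80L)$. For all $k\ge1$,*
$$\mathbb E\,\mathcal D(\hat\theta_k)\le\frac{27}{k}\left(\frac{|\theta_0-\theta^*|^2}{\alpha}+8\operatorname{tr}\Big[\big(S+\tfrac1{\alpha k}I_d\big)^{-1}\Gamma\Big]\right).$$

The field need not be smooth or a gradient. The dimension enters only through the trace, which is at most $cd$ when $\Gamma\le cS$.

For example, take $g=\ell'(\varphi(X)^\top\theta,Y)\varphi(X)$, where the loss satisfies $0<\mu\le\ell''\le L$ on the relevant range. This covers logistic regression on a ball. Then SA1–SA2 hold with $S=\mu\Sigma$. If $\Gamma\le\sigma^2\Sigma$ and $G(\theta^*)=0$, the step $\alpha=1/(80L)$ gives an excess risk of order
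$$\frac{L|\theta_0-\theta^*|^2+d\sigma^2/\mu}{k}.$$
This is the least-squares rate of Bach and Moulines, for a nonquadratic loss.

## 5 THE SPECIFIC CASE OF THE POLYAK TARGET

The first line of (3) is a least-mean-squares (LMS) recursion. Both the non-symmetry and the nonlinearity of the problem enter through its input. We bound the response of LMS to an arbitrary input and to centered noise, and then close the loop. No resolvent estimate is needed.

### 5.1 Two estimates for the LMS recursion

The first estimate is the energy inequality behind the $H^\infty$ property of LMS (Hassibi et al., 1996).

**Lemma 5.1.** *If $|\varphi|\le1$, $0\le\alpha\le1$ and $z'=z-\alpha(\varphi^\top z-\Delta)\varphi$, then*
$$|z'|^2\le|z|^2-\alpha(\varphi^\top z)^2+\alpha\Delta^2.$$

*Proof.* With $f=\varphi^\top z$, we have $|z'|^2-|z|^2\le-2\alpha f(f-\Delta)+\alpha(f-\Delta)^2=\alpha(\Delta^2-f^2)$. ∎

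The second extends the variance bound of Bach and Moulines to general weights and adapted noise.

**Lemma 5.2.** *Assume Q1–Q2. Let $(\alpha_t)$ be nondecreasing in $(0,\frac12]$. Let $b_t$ be $\mathcal F_t$-measurable, with $\mathbb E[b_t^2\varphi_t\varphi_t^\top]\le s^2\Sigma$ for $t\le k$. Define $\rho_0=0$ and*
$$\rho_t=(I_d-\alpha_t\varphi_t\varphi_t^\top)\rho_{t-1}+\alpha_t\big(b_t\varphi_t-\mathbb E[b_t\varphi_t\mid\mathcal F_{t-1}]\big).$$
*Then, for all deterministic weights $p_0,\dots,p_k$,*
$$\mathbb E\Big\|\sum_tp_t\rho_t\Big\|_\Sigma^2\le6ds^2\sum_tp_t^2.$$

*Proof.* Write $\rho_t=(I_d-\alpha_t\Sigma)\rho_{t-1}+\alpha_t\zeta_t$. Here $\zeta_t$ is $(b_t-\varphi_t^\top\rho_{t-1})\varphi_t$ minus its conditional mean given $\mathcal F_{t-1}$.

*First step: covariance bounds.* Suppose that $\mathbb E[\rho_{t-1}\rho_{t-1}^\top]\le2s^2I_d$. Since $\varphi_t$ is independent of $\rho_{t-1}$,
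$$\mathbb E[\zeta_t\zeta_t^\top]\le2s^2\Sigma+2\,\mathbb E[(\varphi_t^\top\rho_{t-1})^2\varphi_t\varphi_t^\top]\le6s^2\Sigma.$$
Using $\Sigma^2\le\Sigma$, we obtain
$$\mathbb E[\rho_t\rho_t^\top]\le2s^2(I_d-\alpha_t\Sigma)^2+6\alpha_t^2s^2\Sigma\le2s^2\big(I_d-\alpha_t(2-4\alpha_t)\Sigma\big)\le2s^2I_d.$$
By induction, both bounds hold for all $t\le k$.

*Second step: averaging.* Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. Then
$$v^\top\rho_t=\frac1\lambda\sum_{i=1}^tK_{ti}\,v^\top\zeta_i,\qquad K_{ti}=\alpha_i\lambda\prod_{i<j\le t}(1-\alpha_j\lambda).$$
The nonnegative triangular matrix $K$ has row sums at most one, by telescoping. Because the steps are nondecreasing, its column sums are at most $\sum_{l\ge0}\alpha_i\lambda(1-\alpha_i\lambda)^l=1$. Schur's test gives $\|K\|_{\rm op}\le1$.

The $\zeta_i$ are martingale differences, so
$$\lambda\,\mathbb E\Big(\sum_tp_tv^\top\rho_t\Big)^2\le\frac1\lambda\cdot6s^2\lambda\,|K^\top p|^2\le6s^2|p|^2.$$
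Summing over an orthonormal eigenbasis proves the lemma. ∎

### 5.2 Proof of Theorem 3.2

*First step: the schedules.* For $t\ge0$, put $\beta_t=\alpha h_t$ in case (i) and $\beta_t=\alpha\tilde h_t^2/\tilde h_K$ in case (ii). In both cases $\beta_0\le\frac12$, the steps are nondecreasing and at most $\frac12$, and for $t\ge1$,
$$\beta_t=\frac{\alpha_t}{\tau_t},\qquad \beta_t-\beta_{t-1}\le(1-\kappa)\alpha_t,\qquad \tau_t\le1,\qquad \frac1{\tau_{t+1}}-\frac1{\tau_t}\le1.\tag{4}$$

For any sequence $(u_t)$, define $\bar u_0=u_0$ and $\bar u_t=(1-\tau_t)\bar u_{t-1}+\tau_tu_{t-1}$. The update at time $i$ gives $u_{i-1}$ the weight $p_{ti}=\tau_i\prod_{i<j\le t}(1-\tau_j)$ in $\bar u_t$. The last inequality of (4) implies
$$p_{t1}\le\dots\le p_{tt}=\tau_t,\qquad\sum_ip_{ti}\le1,\qquad\text{hence}\quad\sum_ip_{ti}^2\le\tau_t.\tag{5}$$

*Second step: removing the noise.* Let $\rho_t$ be the process of Lemma 5.2 with $b_t=-\delta_t^*$. By (1) and (5),
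$$\bar\rho_0=0,\qquad\mathbb E\|\bar\rho_t\|_\Sigma^2\le6d\sigma^2\tau_t\quad(t\ge1).\tag{6}$$
The remainder $z_t=\theta_t-\theta^*-\rho_t$ satisfies
$$z_t=z_{t-1}-\alpha_t(\varphi_t^\top z_{t-1}-\Delta_t)\varphi_t,\qquad\Delta_t=y(\bar\theta_{t-1},\xi_t)-y(\theta^*,\xi_t).$$
Since $\bar\theta_t-\theta^*=\bar z_t+\bar\rho_t$, Assumption Q3 and Young's inequality give
$$\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\le\kappa\|\bar z_{t-1}\|_\Sigma^2+\frac{\kappa^2}{1-\kappa}\|\bar\rho_{t-1}\|_\Sigma^2.$$
This is where the target matters. The input $\Delta_t$ sees only the averaged noise $\bar\rho$, which tends to zero, while $\rho$ itself does not.

*Third step: a Lyapunov function.* Lemma 5.1 yields
$$\mathbb E|z_t|^2\le\mathbb E|z_{t-1}|^2-\alpha_t\mathbb E\|z_{t-1}\|_\Sigma^2+\kappa\alpha_t\mathbb E\|\bar z_{t-1}\|_\Sigma^2+\frac{\kappa^2\alpha_t}{1-\kappa}\mathbb E\|\bar\rho_{t-1}\|_\Sigma^2.$$
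By convexity,
$$\beta_t\|\bar z_t\|_\Sigma^2\le(\beta_t-\alpha_t)\|\bar z_{t-1}\|_\Sigma^2+\alpha_t\|z_{t-1}\|_\Sigma^2.$$
Add the two inequalities and use (4). The quantity $\Phi_t=\mathbb E|z_t|^2+\beta_t\mathbb E\|\bar z_t\|_\Sigma^2$ then satisfies
$$\Phi_t\le\Phi_{t-1}+\frac{\kappa^2\alpha_t}{1-\kappa}\mathbb E\|\bar\rho_{t-1}\|_\Sigma^2,\qquad\Phi_0\le\tfrac32|\theta_0-\theta^*|^2.$$
With (6) and $\|\bar z_k+\bar\rho_k\|_\Sigma^2\le2\|\bar z_k\|_\Sigma^2+2\|\bar\rho_k\|_\Sigma^2$, we get
$$\mathbb E\|\bar\theta_k-\theta^*\|_\Sigma^2\le\frac{3|\theta_0-\theta^*|^2}{\beta_k}+12d\sigma^2\Big(\tau_k+\frac{\kappa^2}{(1-\kappa)\beta_k}\sum_{t=2}^k\alpha_t\tau_{t-1}\Big).$$

*Final step.* In case (i), we have $\beta_k\ge\alpha(1-\kappa)k$ and $\tau_t\le1/((1-\kappa)t)$. The sum is therefore at most $\alpha(1+\log k)/(1-\kappa)$.

In case (ii), we have $\beta_K\ge\alpha(1-\kappa)K/2$ and $\tau_K\le2/((1-\kappa)K)$. Each term of the sum is at most $3\alpha/(2\tilde h_K)$, so the sum is at most $3\alpha/(1-\kappa)$.

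Both bounds now follow from $(1-\kappa)^2+\kappa^2\le1$. ∎

## 6 CONCLUSIONS

Fast and robust rates exist for Q-learning, but averaging the output of the plain algorithm does not produce them. The fluctuations must be reduced before they pass through the maximum. A Polyak target achieves this with one extra vector, and recentering achieves it at the minimax rate.

Several questions remain open.

1. Is the additional factor $(1-\kappa)^{-1}$ in the variance term of Theorem 3.2 necessary for recursion (3)?
2. Theorem 3.1 does not cover momentum, data-dependent steps or preconditioning. Which of these can replace a target at cost $O(d)$ per sample?
3. What holds for SARSA and actor-critic methods, where the sampling law changes with the parameter?

## REFERENCES

- Allen-Zhu, Z. and Yuan, Y. (2016). Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. *ICML*.
- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.
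- Bhandari, J., Russo, D. and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Chen, Z., Clarke, J.-P. and Maguluri, S. T. (2023). Target network and truncation overcome the deadly triad in Q-learning. *SIAM J. Math. Data Sci.*
- Chen, Z., Zhang, S., Doan, T. T., Clarke, J.-P. and Maguluri, S. T. (2022). Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. *Automatica*.
- Frostig, R., Ge, R., Kakade, S. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.*
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
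- Kobeissi, Z. and Berthier, É. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- Lee, D. and He, N. (2019). Target-based temporal-difference learning. *ICML*.
- Li, G., Cai, C., Chen, Y., Wei, Y. and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.*
- Lillicrap, T. et al. (2016). Continuous control with deep reinforcement learning. *ICLR*.
- Melo, F., Meyn, S. and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.
- Mnih, V. et al. (2015). Human-level control through deep reinforcement learning. *Nature*.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*.
- Rubtsov, A., Singh, R., Moulines, E., Naumov, A. and Samsonov, S. (2026). On Gaussian approximation for entropy-regularized Q-learning with function approximation. arXiv:2605.17678.
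- Thrun, S. and Schwartz, A. (1993). Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*.
- Tsitsiklis, J. N. and Van Roy, B. (1999). Optimal stopping of Markov processes. *IEEE Trans. Automat. Control*.
- van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.
- Wainwright, M. J. (2019a). Stochastic approximation with cone-contractive operators. arXiv:1905.06265.
- Wainwright, M. J. (2019b). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
- Watkins, C. and Dayan, P. (1992). Q-learning. *Machine Learning*.
- Zhang, S., Yao, H. and Whiteson, S. (2021). Breaking the deadly triad with a target network. *ICML*.
- Zhang, Y., Huo, D., Chen, Y. and Xie, Q. (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*.

## A Proofs of the results on nonlinear SA

### A.1 Proof of Theorem 4.1

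Fix an epoch $j$ that is completed within $k$ samples. Write
$$n=2^j,\qquad\eta=\eta_{j-1},\qquad\lambda=\frac1{\alpha n},\qquad\|v\|_*^2=v^\top(S+\lambda I_d)^{-1}v.$$
Let $T$ be the trace in the theorem. Since $n\le k$, we have $\operatorname{tr}[(S+\lambda I_d)^{-1}\Gamma]\le T$.

*First step: the error at the anchor.* The vector $\zeta=\hat G-G(\eta)$ is the sum of the centered empirical means of $g(\theta^*,\xi)$ and of $g(\eta,\xi)-g(\theta^*,\xi)$. For the second mean, we use $\|v\|_*^2\le\alpha n|v|^2$ and SA1. This gives
$$\mathbb E[\|\zeta\|_*^2\mid\eta]\le\frac{2T}n+2\alpha L\,\mathcal D(\eta).\tag{7}$$

*Second step: one inner iteration.* Let $z_t=u_t-\theta^*$. We have $\theta^*=\Pi(\theta^*-\alpha G(\theta^*))$, and $\Pi$ is nonexpansive. Hence
$$|z_t|\le|z_{t-1}-\alpha(A_t-B_t+\zeta)|,$$
where $A_t=g(u_{t-1},\xi_t)-g(\theta^*,\xi_t)$, and $B_t$ is $g(\eta,\xi_t)-g(\theta^*,\xi_t)$ minus its conditional mean. Taking the expectation over $\xi_t$ and using SA1,
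$$\mathbb E_{\xi_t}|z_t|^2\le|z_{t-1}|^2-2\alpha\mathcal D(u_{t-1})-2\alpha\zeta^\top z_{t-1}+3\alpha^2\big(L\mathcal D(u_{t-1})+L\mathcal D(\eta)+|\zeta|^2\big).$$

Young's inequality and SA2 give
$$-2\zeta^\top z_{t-1}\le\tfrac12\mathcal D(u_{t-1})+\tfrac\lambda2|z_{t-1}|^2+2\|\zeta\|_*^2.$$
Moreover, $3\alpha L\le\frac12$ and $3\alpha|\zeta|^2\le3(\alpha L+\frac1n)\|\zeta\|_*^2\le2\|\zeta\|_*^2$. Therefore
$$\mathbb E_{\xi_t}|z_t|^2\le\Big(1+\frac1{2n}\Big)|z_{t-1}|^2-\alpha\mathcal D(u_{t-1})+3\alpha^2L\mathcal D(\eta)+4\alpha\|\zeta\|_*^2.$$

*Third step: one epoch.* Divide by $(1+\frac1{2n})^t$ and sum over $t\le n$. Then use $(1+\frac1{2n})^n\le\frac53$ and (7). With $U=|\theta_0-\theta^*|^2/\alpha+8T$, we obtain
$$\mathbb E\mathcal D(\eta_j)\le\frac53\Big(11\alpha L\,\mathbb E\mathcal D(\eta_{j-1})+\frac U{2^j}\Big)\le\frac14\mathbb E\mathcal D(\eta_{j-1})+\frac53\cdot\frac U{2^j}.$$

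*Final step.* By Cauchy–Schwarz and SA1, $\mathcal D(\theta_0)\le L|\theta_0-\theta^*|^2\le U$. Induction gives $\mathbb E\mathcal D(\eta_j)\le\frac{10}3U2^{-j}$.

The first $j+1$ epochs use fewer than $2^{j+3}$ samples. If exactly $j\ge0$ epochs are complete, then $2^{-j}\le8/k$, and the theorem follows. ∎

### A.2 Proof of Theorem 3.4

Take $\Theta=\mathbb R^d$. Put $f=\varphi(X)^\top(\theta-\theta^*)$ and $\Delta=y(\theta,\xi)-y(\theta^*,\xi)$. By Q3,
$$\mathcal D(\theta)=\mathbb E[f(f-\Delta)]\ge(1-\kappa)\|\theta-\theta^*\|_\Sigma^2,\tag{8}$$
$$\mathbb E|g(\theta,\xi)-g(\theta^*,\xi)|^2\le\mathbb E(f-\Delta)^2=2\mathcal D(\theta)-\mathbb Ef^2+\mathbb E\Delta^2\le2\mathcal D(\theta).\tag{9}$$
Theorem 4.1 thus applies with $L=2$ and $S=(1-\kappa)\Sigma$. By (1), its trace term is at most $d\sigma^2/(1-\kappa)$. Inequality (8) then gives the result. ∎

## B Proofs specific to Q-learning

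### B.1 Proof of Theorem 3.1

The following lemma bounds the total step size that a noisy recursion can accumulate while its variance is small.

**Lemma B.1.** *Let $s_0=0$ and $s_t=(1-a_t)^2s_{t-1}+a_t^2/n_t$, where $a_t\in[0,1]$, $n_t\ge1$ and $\sum_tn_t\le k$. For every $v>0$,*
$$\sum_ta_t\mathbf 1\{s_{t-1}\le v\}\le6+9vk.$$

*Proof.* Let $P_t=1/(s_t+v)$. Minimizing over $a_t$ gives $s_t\ge s_{t-1}/(1+n_ts_{t-1})$. If $s_t<s_{t-1}$, it follows that $P_t-P_{t-1}\le s_t^{-1}-s_{t-1}^{-1}\le n_t$. So $P_t-P_{t-1}\le n_t$ in all cases.

Let $I$ be the set of times with $s_{t-1}\le v$ and $a_t\ge3vn_t$. For $t\in I$, we have $s_t-s_{t-1}\ge a_t(a_t/n_t-2v)\ge a_tv$. Hence
$$P_{t-1}-P_t\ge\frac{a_tv}{2v\cdot3v}=\frac{a_t}{6v}.$$
Since $P_0=1/v$ and $P_t\ge0$, we get $\sum_{t\in I}a_t\le6v(1/v+k)$. The other times in the sum contribute at most $3vk$. ∎

*First step: the three problems.* Let $r=(48W^{3/2}\sqrt k)^{-1/2}$ and $c\in\{-r,0,r\}$. The chain is the cycle $2\to1\to0\to2$, and $m$ is uniform.

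| State | $\varphi$ | Reward | Stopping payoff $\psi$ |
|---|---|---|---|
| 0 | $(0,0)$ | $-\gamma$ | $0$ |
| 1 | $(1,0)$ | $\mathcal N(0,1)$ | $c$ |
| 2 | $(0,r)$ | $0$ | $1$ |

Write $c_+=\max(c,0)$. The Bellman equation is solved by $Q^*(0)=Q^*(1)=0$ and $Q^*(2)=\gamma c_+$. Hence $\theta^*=(0,\gamma c_+/r)$, $|\theta^*|\le1$ and $\sigma=1$.

For a quantity $F^c$ depending on $c$, define the second difference $\nabla F=F^r-2F^0+F^{-r}$. Then $\nabla Q^*(2)=\gamma r$.

*Second step: one run.* Condition on the method's own randomness. Let $\mathcal G$ be the $\sigma$-field generated by the sampled states. Suppose that batch $t$ has size $N_t$ and contains $n_t$ copies of state 1 and $n_t'$ copies of state 2. Put
$$a_t=\alpha_tn_t/N_t,\qquad b_t=\alpha_tn_t'/N_t.$$

The bootstrapped value at state 1 is just $R$. So $U_t=q(1,\theta_t)$ does not depend on $c$, and it is centered Gaussian given $\mathcal G$. Its conditional variance $s_t$ follows the recursion of Lemma B.1, and is unchanged when $n_t=0$.

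The value $Z_t^c=q(2,\theta_t)$ satisfies
$$Z_t^c=(1-r^2b_t)Z_{t-1}^c+r^2b_tY_t^c,\qquad Y_t^c=\gamma\max(c,U_{t-1}).$$
Since $\nabla Y_t=\gamma(r-|U_{t-1}|)_+$, we have
$$0\le\nabla\,\mathbb E[Y_t\mid\mathcal G]\le\gamma r\,\mathbb P(|U_{t-1}|\le r\mid\mathcal G).\tag{10}$$

For Double Q-learning, consider either parameter, with zero steps when it is not updated. Then
$$Y_t^c=\gamma\big(c\,\mathbf 1\{U_{t-1}\le c\}+U_{t-1}'\mathbf 1\{U_{t-1}>c\}\big),$$
where $U'$ belongs to the other parameter. The two parameters use disjoint samples, so $U'$ is centered and independent of $U$ given $\mathcal G$. Thus
$$\nabla\,\mathbb E[Y_t\mid\mathcal G]=\gamma r\,\mathbb P(-r<U_{t-1}\le r\mid\mathcal G),$$
and (10) holds again.

*Third step: no iterate resolves the kink at $c=0$.* Take $v=16W^2r^2$. Bounding the Gaussian density by its maximum gives
$$\mathbb P(|U_{t-1}|\le r\mid\mathcal G)\le\mathbf 1\{s_{t-1}\le v\}+\frac1{4W}.$$
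In $Z_t^c$, the coefficient of $Y_i^c$ is $\mathcal G$-measurable and lies in $[0,r^2b_i]$. These coefficients sum to at most one. Therefore
$$0\le\nabla\,\mathbb EZ_t\le\gamma r\Big(\frac1{4W}+r^2\,\mathbb E\sum_ib_i\mathbf 1\{s_{i-1}\le v\}\Big).$$

The variance $s_{i-1}$ depends only on earlier batches, and both $a_i$ and $b_i$ have conditional mean $\alpha_i/3$. We may therefore replace $b_i$ by $a_i$ and apply Lemma B.1. By the choice of $r$,
$$r^2(6+9vk)=6r^2+144W^2r^4k\le\frac1{8W}+\frac1{16W}.$$
So $0\le\nabla\,\mathbb EZ_t\le\gamma r/(2W)$ for every iterate of every run.

*Final step.* By linearity, $|\nabla\,\mathbb E\,q(2,\hat\theta)|\le\gamma r/2$. This remains true after averaging over the method's randomness.

Since $\nabla Q^*(2)=\gamma r$, one of the three problems has $|\mathbb E\,q(2,\hat\theta)-Q^*(2)|\ge\gamma r/8$. On that problem, the MSE is at least
$$\frac13\cdot\frac{\gamma^2r^2}{64}=\frac{\gamma^2}{9216\,W^{3/2}\sqrt k}.$$

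For the upper bound, let $\alpha\le\frac14$. Inequalities (1) and (9) give
$$\mathbb E|\theta_t-\theta^*|^2\le\mathbb E|\theta_{t-1}-\theta^*|^2-\alpha\,\mathbb E\mathcal D(\theta_{t-1})+2\alpha^2\sigma^2.$$
Sum over $t\le k$, take $\alpha=1/(4\sqrt k)$, and use (8) and convexity. ∎

### B.2 Proof of Theorem 3.3

Here $\alpha=\frac12$ and $h_t=\gamma+(1-\gamma)t$. Since $\tau_1=1$, we have $\bar u_t=\sum_{i=1}^tp_{ti}u_{i-1}$ for $t\ge1$, and (5) holds.

*First step: a decomposition.* Let $w_t$ be the minimizer in the definition of $\mathcal E_B$ at $\theta=\bar\theta_t$. Put $\varepsilon_t=\mathcal Tq(\cdot,\bar\theta_t)-q(\cdot,w_t)$, so that $\|\varepsilon_t\|_m\le\mathcal E_B$. Starting from zero, define
$$\mu_t=(I_d-\alpha\Sigma)\mu_{t-1}+\alpha\Sigma w_{t-1},\qquad\nu_t=\nu_{t-1}-\alpha\big(\varphi_t^\top\nu_{t-1}-\varepsilon_{t-1}(X_t)\big)\varphi_t.$$
Let $\rho_t$ be the process of Lemma 5.2 with
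$$b_t=y(\bar\theta_{t-1},\xi_t)-\varepsilon_{t-1}(X_t)-\varphi_t^\top\mu_{t-1}.$$
We have $\mathbb E[b_t\mid X_t,\mathcal F_{t-1}]=\varphi_t^\top(w_{t-1}-\mu_{t-1})$. Adding the three recursions therefore gives $\theta_t=\mu_t+\nu_t+\rho_t$.

Define $F_0=0$ and
$$F_t=(1-\tau_t)F_{t-1}+\tau_t\mathcal Tq(\cdot,\bar\theta_{t-1}).$$
Let $e_t=q(\cdot,\bar\theta_t)-F_t$. Then $e_t=e_t'+e_t''$, where $e_0'=e_0''=0$ and, for $t\ge1$,
$$e_t'=q(\cdot,\bar\mu_t-\bar w_t+\bar\rho_t),\qquad e_t''=q(\cdot,\bar\nu_t)-\bar\varepsilon_t.$$

*Second step: the statistical error.* Let $M^2=B^2\min(d,1+\log k)$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. By Jensen's inequality,
$$\mu_{t,i}^2\le\sum_{j<t}\alpha\lambda_i(1-\alpha\lambda_i)^jw_{t-1-j,i}^2.$$
These weights sum to at most one, which gives $|\mu_t|^2\le dB^2$. The $j$-th weight is also at most $1/(j+1)$, which gives $|\mu_t|^2\le B^2(1+\log k)$. Hence $|\mu_t|\le M$ for $t\le k$.

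It follows that $|\bar\mu_t-\bar w_t|\le2M$. Moreover,
$$\alpha\Sigma(\bar\mu_t-\bar w_t)=\sum_{i=1}^tp_{ti}(\mu_{i-1}-\mu_i),$$
and this vector has norm at most $2M\tau_t$, by summation by parts and (5). Cauchy–Schwarz then gives
$$\|\bar\mu_t-\bar w_t\|_\Sigma^2\le4M^2\tau_t/\alpha=8M^2\tau_t.$$
This bound needs no control on how fast $w_t$ varies.

Since $y\in[0,V]$, Lemma 5.2 applies with $s^2=V^2/4+4M^2$. For $1\le t\le k$, we obtain
$$\mathbb E\|e_t'\|_m^2\le(16M^2+3dV^2+48dM^2)\tau_t\le D/h_t.\tag{11}$$

*Third step: the approximation error.* Lemma 5.1 gives $\sum_{t<k}\mathbb E\|\nu_t\|_\Sigma^2\le k\mathcal E_B^2$. By convexity and the identity $h_t-1=h_{t-1}-\gamma$,
$$h_t\|e_t''\|_m^2\le(h_{t-1}-\gamma)\|e_{t-1}''\|_m^2+\|q(\cdot,\nu_{t-1})-\varepsilon_{t-1}\|_m^2.$$
Summing over $t\le k$ yields
$$h_k\,\mathbb E\|e_k''\|_m^2+\gamma\sum_{t<k}\mathbb E\|e_t''\|_m^2\le4k\mathcal E_B^2.\tag{12}$$

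*Fourth step: propagating the errors.* We adapt the argument for fitted value iteration (Munos and Szepesvári, 2008). For bounded $f$, let
$$\mathcal Pf(x)=\mathbb E\big[\max_af(S',a)\,\big|\,X=x\big],\qquad N(f)=\sup_{j\ge0}\big\|\mathcal P^j|f|\big\|_m.$$
The operator $\mathcal P$ is monotone and sublinear, so $N$ is a seminorm and $N(\mathcal P|f|)\le N(f)$. Also $|\mathcal Tf-\mathcal Tf'|\le\gamma\mathcal P|f-f'|$, so $\mathcal T$ is a $\gamma$-contraction for $N$.

The value $\mathcal P^j|f|(x)$ is the expectation of $|f|$ after $j$ transitions from $x$, under a sequence of greedy policies. Jensen's inequality and Q4 therefore give
$$\|f\|_m\le N(f)\le\sqrt C\,\|f\|_m.$$

Since $q(\cdot,\bar\theta_{t-1})=F_{t-1}+e_{t-1}$ and $h_t-1+\gamma=h_{t-1}$, the recursion for $F_t$ implies
$$h_tN(F_t-Q^*)\le h_{t-1}N(F_{t-1}-Q^*)+\gamma\sqrt C\,\|e_{t-1}\|_m.$$
Consequently,
$$N\big(q(\cdot,\bar\theta_k)-Q^*\big)\le\frac{\gamma V}{h_k}+\sqrt C\Big(\|e_k\|_m+\frac\gamma{h_k}\sum_{t=1}^{k-1}\|e_t\|_m\Big).$$

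*Final step.* Take $L^2(\mathbb P)$ norms and bound the three contributions.

- The first term is at most $\sqrt{D/h_k}$.
- By (11) and $\sum_{t=1}^{k-1}h_t^{-1/2}\le2\sqrt{h_k}/(1-\gamma)$, the terms $e_t'$ contribute at most $2\sqrt{CD/h_k}/(1-\gamma)$.
- By (12) and Cauchy–Schwarz, the terms $e_t''$ contribute at most $4\sqrt C\,\mathcal E_B/(1-\gamma)$.

As $C\ge1$ and $h_k\ge(1-\gamma)k$, the stated bound holds for $N$, and hence for $\|\cdot\|_m$.

Finally, let $\pi$ be greedy for $f=q(\cdot,\bar\theta_k)$. Then
$$0\le Q^*-Q^\pi\le2\gamma\mathcal P|f-Q^*|+\gamma\mathcal P(Q^*-Q^\pi),$$
so $N(Q^*-Q^\pi)\le\frac{2\gamma}{1-\gamma}N(f-Q^*)$. ∎

### B.3 Proof of Proposition 3.5

*First step: the variance term.* We use the constant chain from Proposition 3.2 of Kobeissi and Berthier. Let $X'=X$ be uniform on $\{1,\dots,d\}$, and let $\varphi(x)$ be the $x$-th basis vector. Take
$$R\sim\mathcal N\big((1-\gamma)\theta_X^*,\sigma^2\big),\qquad\theta^*\in\{-u,u\}^d,\qquad u^2=\frac{d\sigma^2}{4(1-\gamma)^2k}.$$
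The condition on $k$ ensures $|\theta^*|\le B$.

Flipping one sign changes the law of the data by $\frac12$ in Kullback–Leibler divergence, and hence by at most $\frac12$ in total variation. Under the uniform prior, each sign is thus estimated wrongly with probability at least $\frac14$. A wrong sign costs at least $u^2/d$. The worst-case MSE is therefore at least
$$\frac{u^2}4=\frac{d\sigma^2}{16(1-\gamma)^2k}.$$

*Second step: the initial-error term.* Take the cycle $x\to x-1$ modulo $2k$ on $\{0,\dots,2k-1\}$, with $m$ uniform. Use the single feature $\varphi(x)=\gamma^x$ and the reward
$$R=\theta^*(1-\gamma^{2k})\mathbf 1\{X=0\},\qquad\theta^*=\pm B.$$
The value function is $\theta^*\varphi$, and $\delta^*=0$.

With probability at least $\frac12$, no sample has $X=0$. The data are then the same for both signs. The worst-case MSE is therefore at least
$$\frac{B^2}2\cdot\frac{1-\gamma^{4k}}{2k(1-\gamma^2)}\ge\frac{(1-e^{-4})B^2}{8(1-\gamma)k}\ge\frac{B^2}{9(1-\gamma)k}.$$

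The proposition follows from $\max(a/9,\,b/16)\ge(a+b)/25$. ∎
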